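# Index Distribution of Cauchy Random Matrices at All Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $N_+$ of eigenvalues above a threshold $\zeta$ in the $N$-point Cauchy ensemble, allowing the Dyson index $\beta>0$ to depend on $N$ in any way. We prove that $\ln\mathbb E\,e^{tN_+}$ differs from the free energy of a Coulomb gas with entropy by at most $C\min(t^2,|t|)$. The constant depends on $\zeta$, but not on $N$, $\beta$ or the real parameter $t$, and no uniform bound of smaller order holds. This yields two-sided bounds on $\mathbb P(N_+=k)$ that match up to a constant factor and a bounded shift of $k$, except when $k$ is within a bounded distance of $0$ or $N$. The rate function is computed for every value of $\beta N$ from a Heun equation. We also show that the variance of $N_+$ lies within $1$ of an explicit series, for all $N$, $\beta$ and $\zeta$.

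## 1. Introduction

Since the work of Dyson and Mehta [2], the number of eigenvalues in an interval has been a standard measure of the rigidity of a random spectrum. For a half-line this number is called the index. It counts the stable directions of a random Hessian. Its typical and large fluctuations for Gaussian matrices were found in [3, 4].

Marino, Majumdar, Schehr and Vivo [1] considered the Cauchy ensemble, whose eigenvalues have joint density

$$P_\beta(\boldsymbol\lambda)\propto\prod_{j=1}^N(1+\lambda_j^2)^{-\beta(N-1)/2-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .$$

Let $N_+$ be the number of $\lambda_j$ exceeding $\zeta$. For $\zeta=0$, fixed $\beta$ and $N\to\infty$, their Coulomb gas calculation gives

$$\ln\mathbb P(N_+=\kappa N)=-\beta N^2\psi_C(\kappa)+o(N^2),\qquad \operatorname{Var}N_+\sim\frac{2\ln N}{\beta\pi^2}.\tag{1}$$

Stereographic projection maps this ensemble to the circular $\beta$-ensemble. After a rotation, $N_+$ becomes the number of points in the arc

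$$I=\{e^{i\vartheta}:|\vartheta|<\phi\},\qquad \phi=\pi q,\qquad q=\tfrac12-\tfrac1\pi\arctan\zeta .$$

In particular $\mathbb E N_+=qN$.

Much is now known at fixed $\beta$. Killip [5] proved the central limit theorem. Following Najnudel and Virág [6], Feng, Tian and Wei [7] determined the variance up to a constant depending on $\beta$. Chhaibi, Méliot, Najnudel and Nikeghbali [8, Section 11] obtained the limit of the normalized generating function, the higher cumulants and moderate deviations. Kryvonos and Saff [9] solved the constrained energy problem on the circle, and Borot and Guionnet [10] developed expansions at fixed filling fractions. At finite $N$, Nikeghbali [11] proved that the index is distributed as a sum of independent Bernoulli variables.

When $\beta$ is of order $1/N$, entropy competes with energy [12]. In this regime the empirical measure satisfies a large deviation principle [13], and smooth linear statistics satisfy a central limit theorem [14].

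Each of the asymptotic results above concerns one scale of fluctuations or one range of temperatures. Our aim is a finite-$N$ version of (1) that covers all of them at once. For a probability density $\rho$ with respect to $d\vartheta/2\pi$, with Fourier coefficients $\hat\rho_n$, put

$$\mathcal E(\rho)=-\iint\rho(\vartheta)\rho(\vartheta')\ln|e^{i\vartheta}-e^{i\vartheta'}|=\sum_{n\ge1}\frac{|\hat\rho_n|^2}{n},\qquad \mathcal S(\rho)=\int\rho\ln\rho .$$

Define

$$\psi_c(\kappa)=\inf\Big\{c\,\mathcal E(\rho)+\mathcal S(\rho):\int_I\rho=\kappa\Big\},\qquad L(c,t)=\sup_\kappa\{t\kappa-\psi_c(\kappa)\}.\tag{2}$$

The function $\psi_c$ is convex, finite on $[0,1]$ and infinite elsewhere. It is lower semicontinuous because the sublevel sets of $\mathcal S$ are weakly compact in $L^1$. Hence it is continuous on $[0,1]$ and is the Legendre transform of $L$. We set

$$c=\frac{\beta N}2,\qquad F(x)=N\psi_c(x/N),\qquad V=\frac{2N}{\pi^2}\sum_{n\ge1}\frac{\sin^2 n\phi}{n(n+c)},\qquad m(t)=\min(t^2,|t|).$$

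Throughout, $C$ denotes positive constants that depend only on $\zeta$.

**Theorem 1 (generating function).** *For all $N\ge1$, $\beta>0$ and $t\in\mathbb R$,*

$$\big|\ln\mathbb E\,e^{tN_+}-NL(c,t)\big|\le C\,m(t).\tag{3}$$

*For every $t$, the supremum of the left side over $N$ and $\beta$ is at least $m(t)/C$.*

An error $C|t|$ corresponds to miscounting $C$ eigenvalues, as the next statement makes precise.

**Theorem 2 (distribution of the index).** *For all $N\ge1$, $\beta>0$ and $0\le k\le N$,*

$$\frac1C\exp\Big[-\max_{|x-k|\le C}F(x)\Big]\le\sqrt{1+V}\;\mathbb P(N_+=k)\le C\exp\Big[-\min_{|x-k|\le C}F(x)\Big].\tag{4}$$

*The lower bound is void when the window leaves $[0,N]$, but for every $0\le k\le N$ one also has*

$$\mathbb P(N_+=k)\ge N^{-1/2}e^{-F(k)-C(1+c)}.\tag{5}$$

*For fixed $\zeta$, along any sequence $(N,\beta,k)$ with $V\to\infty$ and $k-qN=o(V)$,*

$$\mathbb P(N_+=k)\sim(2\pi V)^{-1/2}e^{-F(k)}.\tag{6}$$

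To describe the rate function, take $s>0$ and let $Q$ be the solution of the Heun equation

$$(z^2-2z\cos\phi+1)\big(zQ''+(s+1)Q'\big)=sb\,Q\tag{7}$$

that is analytic at $0$ with $Q(0)=1$. It extends along the real axis and has finite limits $J_\pm=Q(\pm\infty)$. Let $b_*(s)$ be the first positive zero of $J_-$ as a function of $b$.

**Theorem 3 (rate function).** *For $s,t>0$ there is a unique $b\in(0,b_*(s))$ with $J_+=e^tJ_-$. With this $b$, put $\ell(s,t)=-\ln J_-$. Then*

$$L(c,t)=\frac1c\int_0^c\ell(s,t)\,ds.\tag{8}$$

*For fixed $\zeta$, as $c\to\infty$ and $\delta\to0$ at arbitrary relative rates,*

$$\psi_c(q+\delta)\sim\frac{\pi^2c\,\delta^2}{2\ln\min(c,1/|\delta|)}.\tag{9}$$

Negative $t$ is handled by exchanging $I$ with its complement, which changes $(N_+,q,t)$ into $(N-N_+,1-q,-t)$. Formula (9) shows that the logarithmic singularity found in [1] is cut off at $|\delta|\approx1/(\beta N)$.

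**Theorem 4 (variance).** *For all $N\ge1$, $\beta>0$ and $\zeta\in\mathbb R$,*

$$|\operatorname{Var}N_+-V|\le1 .$$

The series $V$ is the high-temperature variance of Hardy and Lambert [14], evaluated on an indicator function. Theorem 4 says that it stays accurate at every temperature. At fixed $\beta$ and fixed $t$, the results of [8] are finer than (3), since they identify the bounded term. What is new in (3) is that $N$, $\beta$ and $t$ are unrestricted.

The proof uses the Prüfer phase recursion of Killip, Nenciu and Stoiciu [15, 16], together with three earlier ideas.

- A Coulomb gas with entropy leads to a linear differential equation [12]. Grava and Mazzuca [17] obtained a double confluent Heun equation in this way for a cosine potential.
- Spohn [18] related the derivative of a mean-field free energy to a homogeneous transfer operator.
- Eigenfunctions of an integral operator can be found from a commuting differential operator, as in Slepian's work [19].

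Our main step is to show that the eigenfunctions of the successive transfer operators can be normalized into a monotone family. Running the recursion in its two possible orders then gives the two sides of (3).

Section 2 solves the variational problem, and Section 3 proves (3). Section 4 treats the minimum of the rate function, Section 5 the variance, and Section 6 the probabilities. Two technical lemmas are proved in the appendices. Except in Section 6, we take $t>0$.

## 2. Coulomb gas with entropy and differential equation for the constrained density

### The real axis

Put $Q_\pm(x)=Q(\pm e^x)$ and

$$W_\pm(x)=\frac1{2\cosh x\mp2\cos\phi},\qquad \int_{\mathbb R}W_+=\frac{\pi-\phi}{\sin\phi},\qquad\int_{\mathbb R}W_-=\frac{\phi}{\sin\phi}.\tag{10}$$

Equation (7) becomes $Q_\pm''+sQ_\pm'=\pm sbW_\pm Q_\pm$. Its integral form is

$$Q_\pm(x)=1\pm b\int_{-\infty}^x\big(1-e^{-s(x-y)}\big)W_\pm(y)Q_\pm(y)\,dy,\qquad J_\pm=1\pm b\int_{\mathbb R}W_\pm Q_\pm .\tag{11}$$

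At $s=0$ we take (11) as the definition, so that $Q\equiv1$.

Iterating (11) shows that $Q_\pm(x)$ and $J_\pm$ are entire in $b$ and of class $C^1$ in $(s,b)\in[0,\infty)\times\mathbb R$. Write $x^+=\max(x,0)$. For bounded $b$, Gronwall's inequality gives, uniformly in $s$,

$$|Q_\pm|+|\partial_bQ_\pm|\le C,\qquad|\partial_sQ_\pm(x)|\le C|b|(1+x^+),\qquad|\partial_sJ_\pm|\le C|b|.\tag{12}$$

The function $u(x)=e^{sx/2}Q_\pm(x)$ solves $u''=(s^2/4\pm sbW_\pm)u$, and so does $u(-x)$. Evaluating their Wronskian at $+\infty$ gives

$$sQ_\pm(x)Q_\pm(-x)+Q_\pm'(x)Q_\pm(-x)+Q_\pm(x)Q_\pm'(-x)=sJ_\pm .\tag{13}$$

If $u(-x)$ is taken with a different parameter $b'$, the Wronskian goes from $sJ_\pm(b')$ at $-\infty$ to $sJ_\pm(b)$ at $+\infty$. Integrating its derivative and letting $b'\to b$ yields

$$\partial_bJ_\pm=\pm\int_{\mathbb R}W_\pm(x)Q_\pm(x)Q_\pm(-x)\,dx .\tag{14}$$

At $s=0$ this follows directly from (11).

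Let $s>0$ and $0\le b<b_*$. By (11), $Q_+$ increases from $1$ to $J_+$. If $Q_-\ge0$, then $Q_-$ decreases from $1$ to $J_->0$. The set of $b\in[0,b_*)$ with $\inf Q_->0$ is therefore both open and closed. It contains $0$, so it is the whole interval. The functions $p_\pm=\pm Q_\pm'/Q_\pm$ are thus nonnegative, and

$$p_\pm'+sp_\pm\pm p_\pm^2=sbW_\pm .\tag{15}$$

Since $Q_-'+sQ_-$ decreases to $sJ_-$, we have $p_-\le s$. Integrating (15) over $[0,1]$ gives $sb\int_0^1W_-\le s+s^2/4$. Hence

$$b_*(s)\le C(1+s),\tag{16}$$

which also holds at $s=0$.

By (14), $J_+/J_-$ increases strictly from $1$ to $\infty$ on $[0,b_*)$. This defines $b(s,t)$ for $s\ge0$, and it is $C^1$ by the implicit function theorem. From now on $b$ has this value, so that

$$J_-=e^{-\ell},\qquad J_+=e^{t-\ell},\qquad 0\le\ell\le t .$$

At $s=0$ we have $qJ_++(1-q)J_-=1$, whence $\ell(0,t)=\ln(1-q+qe^t)$.

### The unit circle

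Write $U^\rho(z)=-\int\rho(\vartheta)\ln|z-e^{i\vartheta}|$ for the logarithmic potential.

**Lemma 1.** *Let $s>0$.*

*(a) $Q$ is continuous and has no zero in the closed unit disc. The function $\rho_s=e^{t\mathbf 1_I-\ell}|Q|^{-2}$ is a probability density on the circle, and $\ln|Q|=sU^{\rho_s}$ in the closed disc.*

*(b) $\rho_s$ maximizes $t\int_I\rho-s\mathcal E(\rho)-\mathcal S(\rho)$, and (8) holds. Moreover $\ell$ is nonincreasing in $s$, and*

$$0\le\ell(s,t)-qt\le\ell(0,t)-qt\le m(t).\tag{17}$$

*(c) $s\rho_s$ is nondecreasing in $s$.*

*Proof.* (a) The points $e^{\pm i\phi}$ are regular singular points of (7), with exponents $0$ and $1$. By the Frobenius expansion, $Q$ is continuous on the closed disc and analytic in $b$ for the uniform norm, and $Q'$ has at most logarithmic singularities.

The function $u(\vartheta)=e^{is\vartheta/2}Q(e^{i\vartheta})$ solves the real equation

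$$u''+\Big(\frac{s^2}4+\frac{sb}{2\cos\vartheta-2\cos\phi}\Big)u=0 .$$

So $2\operatorname{Im}(\bar uu')$ is constant on each of the two open arcs. By (13) at $x=0$,

$$s|Q|^2+2\operatorname{Re}(\bar Q\,zQ')=\begin{cases}sJ_+&\text{on }I,\\ sJ_-&\text{on the other arc.}\end{cases}\tag{18}$$

Hence $Q\ne0$ on the open arcs. A zero at an endpoint would make the left side tend to $0$, so there is none. This applies to every $b\in[0,b_*)$, and $Q\equiv1$ at $b=0$. The argument principle then excludes zeros in the disc.

Now (18) reads $2\operatorname{Re}(zQ'/Q)=s(\rho_s-1)$. The function $zQ'/Q$ lies in the Hardy space $H^2$ and vanishes at $0$. Comparing Fourier coefficients gives $\int\rho_s=1$ and $\ln|Q|=sU^{\rho_s}$.

(b) Part (a) gives the equilibrium equation

$$\ln\rho_s+2sU^{\rho_s}=t\mathbf 1_I-\ell .\tag{19}$$

For any density $\rho$ of finite energy and entropy, it follows that

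$$t\int_I\rho-s\mathcal E(\rho)-\mathcal S(\rho)=\ell+s\mathcal E(\rho_s)-s\mathcal E(\rho-\rho_s)-\int\rho\ln\frac\rho{\rho_s}.$$

Thus $\rho_s$ is the maximizer and $L(s,t)=\ell+s\mathcal E(\rho_s)$. As a supremum of affine functions, $L$ is convex in $s$, with subgradient $-\mathcal E(\rho_s)$. Therefore $\partial_s(sL)=\ell$ almost everywhere. Since $qt\le L\le t$, this proves (8).

Next, $sL(s,t)$ is the supremum of $t\int_I\mu-\mathcal E(\mu)-\int\mu\ln(\mu/s)$ over densities $\mu$ of mass $s$. This expression is jointly concave in $(\mu,s)$, so $sL$ is concave and $\ell$ is nonincreasing. As $sL\ge sqt$ for all $s$, we get $\ell\ge qt$. The last inequality in (17) is elementary.

(c) For $s<s'$ put $y=\ln\big(s\rho_s/(s'\rho_{s'})\big)$. Let $|\partial|$ be the Fourier multiplier $|n|$. By (19), $y$ belongs to the Sobolev space $H^1$, and

$$|\partial|y=(s'\rho_{s'}-s\rho_s)-(s'-s).$$

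The right side is negative where $y>0$. On the other hand, $\int y^+\,|\partial|y$ is a positive multiple of

$$\iint\frac{(y(\vartheta)-y(\vartheta'))(y^+(\vartheta)-y^+(\vartheta'))}{|e^{i\vartheta}-e^{i\vartheta'}|^2}\ge0 .$$

Hence $y\le0$. ∎

## 3. Computation of the generating function

We use the following representation from [15, 16], restated in [7, Section 1]. Let $\nu_s$ be the law on the unit disc with density $\frac s\pi(1-|\alpha|^2)^{s-1}$. Put $s_j=\beta j/2$, take independent $\alpha_j\sim\nu_{s_j}$ for $j\ge1$, and define

$$\omega_0=2\phi,\qquad\omega_j=\omega_{j-1}+2\phi+\Upsilon(\omega_{j-1},\alpha_j),\qquad\Upsilon(\omega,\alpha)=2\operatorname{Im}\ln\frac{1-\alpha}{1-\alpha e^{i\omega}}.$$

Then $N_+$ has the law of $\lfloor\omega_{N-1}/2\pi+\xi\rfloor$, where $\xi$ is independent and uniform on $[0,1]$.

Introduce the positive operators

$$T_sf(\omega)=\int f\big(\omega+2\phi+\Upsilon(\omega,\alpha)\big)\,\nu_s(d\alpha).$$

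They preserve *quasi-periodicity*, by which we mean $f(\omega+2\pi)=e^tf(\omega)$. Let $h_0$ be the piecewise linear function with $h_0(2\pi k)=e^{tk}$ for $k\in\mathbb Z$. Averaging over $\xi$ gives

$$Z_N:=\mathbb E\,e^{tN_+}=(T_{s_1}T_{s_2}\cdots T_{s_{N-1}}h_0)(2\phi).\tag{20}$$

The map $z(\omega)=\cos\phi-\sin\phi\cot(\omega/2)$ is an increasing bijection from $(0,2\pi)$ to $\mathbb R$, with $z(2\phi)=0$. For $s\ge0$, let $G_s$ be the quasi-periodic extension of $Q(z(\omega))$. It is continuous when $s>0$, because $J_+=e^tJ_-$. Set

$$g_s(\omega)=\int_\omega^{\omega+2\pi}G_s,\qquad h_s=\frac{g_s}{g_s(0)} .$$

On $[0,2\pi]$ this means

$$h_s(\omega)=1+(e^t-1)\frac{\int_0^\omega G_s}{\int_0^{2\pi}G_s},\tag{21}$$

in agreement with the earlier definition of $h_0$. The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *For $s>0$, $T_sh_s=e^{\ell(s,t)}h_s$. Moreover, the order in (20) can be reversed:*

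$$Z_N=(T_{s_{N-1}}\cdots T_{s_2}T_{s_1}h_0)(2\phi).\tag{22}$$

**Lemma 3.** *There are positive multiples $H_s$ of $h_s$, with $H_0=h_0$, such that $H_s(\omega)$ is nonincreasing in $s\ge0$ for every $\omega$, and*

$$h_0\le e^{Cm(t)}H_s,\qquad h_0(2\phi)\le e^{C(1+s)}H_s(2\phi).\tag{23}$$

*Proof of (3).* Write $\ell_j=\ell(s_j,t)$ and note that $h_0(2\phi)=e^{\ell_0}$. The two lemmas give

$$T_{s_j}H_{s_{j-1}}\ge e^{\ell_j}H_{s_j},\qquad T_{s_j}H_{s_j}\le e^{\ell_j}H_{s_{j-1}} .$$

Iterating the first inequality in (22) yields

$$Z_N\ge e^{\ell_1+\dots+\ell_{N-1}}H_{s_{N-1}}(2\phi)\ge e^{\ell_0+\dots+\ell_{N-1}-Cm(t)}.\tag{24}$$

For the upper bound, insert $h_0\le e^{Cm(t)}H_{s_{N-1}}$ in (20) and iterate the second inequality. This gives

$$Z_N\le e^{\ell_0+\dots+\ell_{N-1}+Cm(t)}.$$

By (8), $NL(c,t)=\frac2\beta\int_0^{s_N}\ell\,ds$. Since $\ell$ is nonincreasing, (17) gives

$$0\le\sum_{j=0}^{N-1}\ell_j-NL(c,t)\le\ell_0-\ell_N\le m(t).\tag{25}$$

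This proves (3). ∎

Using the second bound of (23) in (24), we also obtain

$$\ln Z_N\ge NL(c,t)-C(1+c).\tag{26}$$

## 4. Asymptotic analysis of $\psi_c(\kappa)$ near $\kappa=q$

Integrate the two equations (15) over $\mathbb R$, using $\int p_+=t-\ell$ and $\int p_-=\ell$. Since $q\int W_+=(1-q)\int W_-$, the parameter $b$ can be eliminated, leaving

$$\ell-qt=\frac1s\Big(q\int p_+^2+(1-q)\int p_-^2\Big).$$

Appendix B.1 provides a constant $K=K(\zeta)\ge1$ such that, for $s\ge K(1+t)$,

$$p_\pm=\frac{t\sin\phi}\pi\,W_\pm\Big(1+O\Big(\frac{1+t}s\Big)\Big).\tag{27}$$

Differentiating (10) in $\phi$ gives $q\int W_+^2+(1-q)\int W_-^2=1/(2\sin^2\phi)$. In this range of $s$ we therefore have

$$\ell-qt=\frac{t^2}{2\pi^2s}\Big(1+O\Big(\frac{1+t}s\Big)\Big).$$

By (17), the range $s\le K(1+t)$ contributes $O(t^2)$ to $\int(\ell-qt)\,ds$. Hence, uniformly in $c,t>0$,

$$L(c,t)-qt=\frac{t^2}{2\pi^2c}\Big[\Big(\ln\frac c{1+t}\Big)^{+}+O(1)\Big].\tag{28}$$

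Let $\delta>0$, $R=\ln\min(c,1/\delta)\to\infty$ and $t_*=\pi^2c\delta/R$. For each fixed $y>0$ we have $\ln\big(c/(1+yt_*)\big)=R+O(\ln R)$. So (28) gives

$$\frac{yt_*(q+\delta)-L(c,yt_*)}{t_*\delta}\longrightarrow y-\frac{y^2}2 .$$

The left side is concave in $y\in\mathbb R$, so its supremum tends to $1/2$. Thus $\psi_c(q+\delta)\sim t_*\delta/2$, which is (9). Negative $\delta$ follows by exchanging the arcs. This completes Theorem 3.

For the last assertion of Theorem 1, take $N=1$ and $\beta\to\infty$. By (28), the difference in (3) tends to $\ln(1-q+qe^t)-qt$, which is at least $m(t)/C$.

## 5. The variance of $N_+$ for finite $N$ and arbitrary $\beta$

We fix $N,\beta,\zeta$ and let $t\downarrow0$. In this section the remainders may depend on these three parameters.

Write $\rho_c=1+tr+O(t^2)$. Then $\hat r_0=0$, and (19) gives $(1+c/|n|)\hat r_n=\sin(n\phi)/(\pi n)$ for $n\ne0$. Since $\partial_tL=\int_I\rho_c$, Parseval's identity yields

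$$NL(c,t)=qNt+\tfrac12Vt^2+O(t^3).\tag{29}$$

By (10) and (11), $b=t\sin\phi/\pi+O(t^2)$. Therefore $G_s=1+t\gamma_s+O(t^2)$ uniformly on $(0,2\pi)$, where

$$\gamma_s=\pm\frac{\sin\phi}\pi\int_{-\infty}^x\big(1-e^{-s(x-y)}\big)W_\pm(y)\,dy\qquad\text{at }z(\omega)=\pm e^x .$$

Use the variable $u=\omega/2\pi$, for which $|du/dx|=W_\pm\sin\phi/\pi$. The function $\gamma_s$ has the sign of $u-q$, and its modulus increases with $s$ from $0$ to $|u-q|$. Put

$$d_j=\gamma_{s_j}-\gamma_{s_{j-1}},\qquad A_j=-\int_0^qd_j\,du,\qquad B_j=\int_q^1d_j\,du .$$

The numbers $A_j,B_j$ are nonnegative, with $\sum A_j\le q^2/2$ and $\sum B_j\le(1-q)^2/2$. From (21),

$$\ln\frac{h_{s_{j-1}}}{h_{s_j}}=t^2\Big[u(B_j-A_j)-\int_0^ud_j\Big]+O(t^3).$$

The bracket is at most $A_j+B_j$. It is at least $-qA_j$ for $u\le q$, and at least $-(1-q)B_j$ for $u\ge q$. The ratio on the left is periodic, so the resulting bounds hold on all of $\mathbb R$.

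Since $T_sf(0)=f(2\phi)$, formula (22) can be written as $Z_N=(T_{s_N}\cdots T_{s_1}h_0)(0)$. Applying Lemma 2 at each step and using $h_{s_N}(0)=1$, we obtain

$$-\frac{q^3+(1-q)^3}2\,t^2-O(t^3)\le\ln Z_N-\sum_{j=1}^N\ell_j\le\frac{t^2}2+O(t^3).$$

By (25) and (17),

$$0\le NL(c,t)-\sum_{j=1}^N\ell_j\le\ell_0-qt=\frac{q(1-q)}2\,t^2+O(t^3).$$

Comparing the coefficients of $t^2$ with the help of (29) gives

$$-1+2q(1-q)\le\operatorname{Var}N_+-V\le1 .$$

This proves Theorem 4. ∎

## 6. The probability of a prescribed index

We need two known results.

1. For a $\beta$-ensemble on an interval with a positive continuous weight and finite partition function, the generating polynomial of the number of points above an interior level has only negative zeros [11, Theorem 1.2]. Thus $N_+$ is distributed as a sum of independent Bernoulli variables.

2. If $Y$ is such a sum, with mean $\mu$ and variance $\sigma^2>0$, then
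$$\sup_k\Big|\sigma\,\mathbb P(Y=k)-(2\pi)^{-1/2}e^{-(k-\mu)^2/2\sigma^2}\Big|\le \frac{C}{\sigma}$$
with an absolute constant. If $\mu$ is an integer, it is a mode of $Y$. These statements are due to Platonov and Darroch respectively; see [20].

The first part of item 2 gives $\mathbb P(Y=k)\le C/(1+\sigma)$. For integer $\mu$, the second part and Chebyshev's inequality give $\mathbb P(Y=\mu)\ge1/(C(1+\sigma))$.

*Proof of Theorem 2.* For $t\in\mathbb R$, let $\Lambda(t)=\ln\mathbb E\,e^{tN_+}$ and define the tilted law $\mathbb P_t$ by

$$\mathbb P(N_+=k)=e^{\Lambda(t)-tk}\,\mathbb P_t(N_+=k).\tag{30}$$

Under $\mathbb P_t$, the index is still a Bernoulli sum, with variance $\sigma_t^2=\Lambda''(t)$. Its third cumulant satisfies $|\Lambda'''|\le\Lambda''$, so

$$e^{-|t|}\le\sigma_t^2/\sigma_0^2\le e^{|t|}.\tag{31}$$

By Theorem 4, $1+\sigma_t$ is within a factor $Ce^{|t|/2}$ of $\sqrt{1+V}$. Theorem 1 now gives, for every $t$,

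$$\sqrt{1+V}\,\mathbb P(N_+=k)\le Ce^{NL(c,t)-tk+C|t|}.$$

By the minimax theorem, the infimum over $t$ of the exponent is $-\min_{|x-k|\le C}F(x)$. This is the upper bound in (4).

For $0<k<N$, choose $t=t_k$ with $\Lambda'(t_k)=k$. Then

$$\sqrt{1+V}\,\mathbb P(N_+=k)\ge C^{-1}e^{NL(c,t)-tk-C|t|}\ge C^{-1}e^{-F(k+C\operatorname{sgn}t)},$$

which is the lower bound. Using (26) and $\sigma_t^2\le N$ instead gives (5). For $k=0$ and $k=N$, (5) follows from (26) by letting $t\to-\infty$ and $t\to+\infty$ in (30).

Finally, suppose that $V\to\infty$ and $k-qN=o(V)$. By (31), $t_k\to0$ and $\sigma_{t_k}^2\sim V$. Hence

$$\mathbb P(N_+=k)\sim(2\pi V)^{-1/2}\exp\Big[-\sup_t\big(tk-\Lambda(t)\big)\Big].$$

For $|t|\le1/2$, (3) and (31) give

$$tk-NL(c,t)\le t(k-qN)-(\sigma_0^2/4-C)t^2 .$$

The left side is concave and vanishes at $0$, so its maximizer $\tau$ also tends to $0$. By (3), the supremum above differs from $F(k)$ by at most $C(t_k^2+\tau^2)$. This proves (6). ∎

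To recover (1), let $c\to\infty$. Then $\psi_c/c$ decreases to the convex function

$$\psi_\infty(\kappa)=\inf\Big\{\mathcal E(\rho):\int_I\rho=\kappa,\ \mathcal S(\rho)<\infty\Big\}.$$

This limit is continuous at $0$ and $1$, because $\mathcal E$ is weakly lower semicontinuous and the equilibrium measure of an arc has finite entropy. By Dini's theorem the convergence is uniform on $[0,1]$. Therefore (4) and (5) give

$$\ln\mathbb P(N_+=k)=-\beta N^2\big(\tfrac12\psi_\infty(k/N)+o(1)\big),$$

uniformly in $k$, whenever $N\to\infty$ and $\beta N\to\infty$. For $\zeta=0$, stereographic projection turns $\tfrac12\psi_\infty$ into the constrained minimum that defines $\psi_C$ in [1]. The variance in (1) follows from Theorem 4, (28) and (29).

## 7. Conclusion

For a fixed threshold, the Coulomb gas with entropy describes the index of the Cauchy ensemble to within a bounded number of eigenvalues, in the sense of (3) and (4). The same estimate covers nearly independent points ($\beta N\to0$), the crossover where $\beta N$ is of order one, fixed $\beta$, and $\beta\to\infty$.

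Two questions remain. The variance bound is uniform in $\zeta$, but we have not proved this for the constant in (3). It would also be interesting to prove (3) for general potentials, where no recursion with independent steps is available.

## Appendix A. Eigenfunctions of the transfer operator

We prove Lemma 2.

**The action on derivatives.** One has

$$e^{i(\omega+\Upsilon)}=\frac{1-\alpha}{1-\bar\alpha}\cdot\frac{e^{i\omega}-\bar\alpha}{1-\alpha e^{i\omega}}.$$

Thus $\omega\mapsto\omega+\Upsilon$ is an increasing diffeomorphism that fixes $2\pi\mathbb Z$. Its derivative is the Poisson kernel $P_\omega(\alpha)=(1-|\alpha|^2)/|1-\alpha e^{i\omega}|^2$, which has $\nu_s$-mean one. For locally Lipschitz $f$, Fubini's theorem gives $(T_sf)'=S_sf'$, where

$$S_sG(\omega)=\int G(\omega+\Upsilon+2\phi)\,P_\omega(\alpha)\,\nu_s(d\alpha).\tag{32}$$

On $(0,2\pi)$ put $a=(\omega-\pi)/2$ and $X=\tan a$. In this coordinate the diffeomorphism is $X\mapsto X'=(X-\xi)/\eta$, where $\xi+i\eta=i(1+\bar\alpha)/(1-\bar\alpha)$. The pair $(\xi,\eta)$ has density

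$$\frac{s4^s}\pi\,\eta^{s-1}\big(\xi^2+(1+\eta)^2\big)^{-s-1},\qquad\eta>0,$$

and $P_\omega=(1+X^2)/\big(\eta(1+X'^2)\big)$. Change variables from $(\xi,\eta)$ to $(a',\tau)$ by $X'=\tan a'$ and $\eta=e^\tau\cos a'/\cos a$. Then

$$\xi^2+(1+\eta)^2=\frac{2e^\tau\big(\cosh\tau+\cos(a+a')\big)}{\cos^2a}.$$

Regarding $G$ as a function of $a$, we obtain

$$S_sG(a)=\int_{-\pi/2}^{\pi/2}k(a,a')\,G(a'+\phi)\,da',$$

where

$$k(a,a')=\frac{s2^{s-1}}\pi(\cos a\cos a')^s\,\Psi(a+a'),\qquad\Psi(u)=\int_{\mathbb R}\frac{e^{-\tau}\,d\tau}{(\cosh\tau+\cos u)^{s+1}} .$$

The function $w=(\cosh\tau+\cos u)^{-s-1}$ satisfies

$$w_{uu}+w_{\tau\tau}+2(s+1)\cot u\;w_u=(s+1)^2w .$$

Multiply by $e^{-\tau}$ and integrate by parts in $\tau$. The boundary terms vanish because $s>0$. For $|u|<\pi$ this gives

$$\sin u\,\big(\Psi''-s(s+2)\Psi\big)+2(s+1)\cos u\;\Psi'=0 .\tag{33}$$

**The differential operator.** Define

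$$A_\phi(a)=\cos a\cos(a-\phi),\qquad\mathcal H_\phi f=(A_\phi f')'+s\sin\phi\,f' .$$

Since $z=\cos(a-\phi)/\cos a$, equation (7) becomes $\mathcal H_\phi G_s=sb\,G_s$. Direct differentiation gives

$$\frac{\mathcal H_\phi(f\cos^sa)}{\cos^sa}=A_\phi\big(f''-s(s+2)f\big)+(s+1)A_\phi'f'+s(s+1)\cos\phi\;f .$$

We also have

$$A_\phi(a)-A_{-\phi}(a')=-\sin(a+a')\sin(a-a'-\phi),$$

$$A_\phi'(a)-A_{-\phi}'(a')=-2\cos(a+a')\sin(a-a'-\phi).$$

Together with (33), these identities show that

$$\mathcal H_\phi^{(a)}k=\mathcal H_{-\phi}^{(a')}k,\tag{34}$$

where the superscript indicates the variable.

Put $\tilde G(a')=G_s(a'+\phi)$. Since $A_\phi(a'+\phi)=A_{-\phi}(a')$, this function satisfies $\mathcal H_{-\phi}^*\tilde G=sb\,\tilde G$ away from $a'=\pi/2-\phi$. Here the star denotes the formal adjoint.

Fix $a\in(-\pi/2,\pi/2)$, so that $a+a'$ stays in a compact subset of $(-\pi,\pi)$. Multiply (34) by $\tilde G$ and integrate by parts on each side of $\pi/2-\phi$. The boundary expression is

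$$A_{-\phi}\big(\tilde G\,\partial_{a'}k-k\,\tilde G'\big)-s\sin\phi\;k\,\tilde G .$$

At $a'=\pm\pi/2$ it vanishes, being $O(\cos^sa')$. At $a'=\pi/2-\phi$ its two one-sided limits agree. Indeed $A_{-\phi}$ vanishes there and $\tilde G$ is continuous, while $A_{-\phi}\tilde G'$ is on each side a constant multiple of $zQ'(z)$, which tends to $0$ at $\pm\infty$ by (11).

Thus $S_sG_s$ solves (7) and is smooth for all real $z$. The exponents of (7) at $z=0$ are $0$ and $-s$, so $S_sG_s=\lambda G_s$ for a constant $\lambda$.

To find $\lambda$, let $\omega\downarrow0$ in (32). By Scheffé's lemma, $P_\omega\to P_0$ in $L^1(\nu_s)$. Hence $\lambda J_-=Q(0)=1$, that is, $\lambda=e^\ell$. Since $h_s'$ is a multiple of $G_s$, the function $T_sh_s-e^\ell h_s$ is constant. It is also quasi-periodic with $e^t\ne1$, so it is zero.

**Reversal.** For quasi-periodic functions of $\omega$, define the symmetric bilinear form

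$$\langle f,g\rangle=\int_0^{2\pi}f(\omega)\,g(2\phi-\omega)\,d\omega ,$$

whose integrand is periodic. The identity $k(a,a')=k(-a',-a)$ gives $\langle S_sf,g\rangle=\langle f,S_sg\rangle$. Moreover,

$$h_0'=\frac{e^t-1}{2\pi}G_0,\qquad\langle f',G_0\rangle=(1-e^{-t})f(2\phi).$$

Therefore (20) can be written as

$$Z_N=\frac{e^t}{2\pi}\big\langle S_{s_1}\cdots S_{s_{N-1}}G_0,\,G_0\big\rangle .$$

This expression is unchanged when the factors are reversed, which proves (22). ∎

## Appendix B. Dependence of the eigenfunctions on $s$

We prove (27) and Lemma 3. A dot denotes the total derivative in $s$ at fixed $t$. We estimate

$$D=\dot G_s/G_s ,$$

which is $2\pi$-periodic in $\omega$ and equals $\dot Q_\pm(x)/Q_\pm(x)$ at $z(\omega)=\pm e^x$.

### B.1. Large $s$

Choose $C_0$ with $W_\pm\le C_0$ and $|W_\pm'|\le C_0W_\pm$. Let $s\ge K(1+t)$, where $K>\max(1,4C_0)$ is sufficiently large in terms of $\zeta$.

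As $x\to-\infty$, we have $p_\pm\sim sbW_\pm/(s+1)$. The function $2bW_+$ is a strict supersolution of (15) with the upper sign, so $p_+\le2bW_+$. Integrating (15) gives $sb\int W_+\le(s+2C_0b)t$, and hence $b\le Ct$. For large $K$ this implies $b\le s/(8C_0)$. Then $2bW_-$ is a strict supersolution for the lower sign. Thus

$$0\le p_\pm\le2bW_\pm\le s/4 .$$

Suppose that $y$ is bounded at $-\infty$ and that $|y'+(s\pm2p_\pm)y|\le AW_\pm$. Variation of constants gives

$$|y|\le\frac{4A}s\,W_\pm ,\tag{35}$$

because $s\pm2p_\pm-C_0\ge s/4$. Applied to $y=p_\pm'$, this gives $|p_\pm'|\le CbW_\pm$. By (15),

$$p_\pm=bW_\pm-\frac{p_\pm'\pm p_\pm^2}s=bW_\pm\Big(1+O\Big(\frac{1+t}s\Big)\Big).$$

Together with $\int p_++\int p_-=t$ and (10), this proves (27).

Now put $\lambda=\dot b/b$ and $y_\pm=\dot p_\pm-\lambda p_\pm$. Differentiating (15) in $s$ gives

$$y_\pm'+(s\pm2p_\pm)y_\pm=\frac{p_\pm'\pm p_\pm^2}s\mp\lambda p_\pm^2 .$$

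By (35),

$$|y_\pm|\le C\Big(\frac{t(1+t)}{s^2}+\frac{|\lambda|t^2}s\Big)W_\pm .$$

Since $\int\dot p_++\int\dot p_-=0$, we have $\lambda t=-\int y_+-\int y_-$. For large $K$ the term containing $|\lambda|$ can be absorbed, which leaves $|\lambda|t\le Ct(1+t)/s^2$. Consequently

$$|D|\le\int|\dot p_+|+\int|\dot p_-|\le\frac{Ct(1+t)}{s^2}\qquad\text{for }s\ge K(1+t).\tag{36}$$

### B.2. The case $t\le1$

Differentiating $J_-=e^{-t}J_+$ gives, for any $t>0$,

$$\dot b=\frac{\partial_sJ_--e^{-t}\partial_sJ_+}{e^{-t}\partial_bJ_+-\partial_bJ_-}.\tag{37}$$

For $t\le1$ we have $b\int W_+\le J_+-1\le e^t-1$, so $b\le Ct$. By (14), the denominator in (37) is at least $e^{-1}\int W_+$. Hence (12) gives $|\dot b|\le Cb$ and $|\dot Q_\pm(x)|\le Ct(1+x^+)$.

The function $x^+=(\ln|z(\omega)|)^+$ is integrable on $(0,2\pi)$, and $e^{-1}\le G_s\le e$ there. Using (36) for large $s$, we obtain $\int_0^{2\pi}|\dot G_s|\le Ct/(1+s)^2$ for all $s\ge0$. By (21),

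$$\sup_\omega|\partial_s\ln h_s(\omega)|\le M(s):=\frac{Ct^2}{(1+s)^2}.$$

The family $H_s=h_s\exp\big(-\int_0^sM\big)$ then has all the properties in Lemma 3.

### B.3. The case $t>1$

Here we only need an upper bound on $\partial_s\ln g_s(\omega)$. This quantity is the average of $D$ over $(\omega,\omega+2\pi)$ with weight $G_s$.

**Small $s$.** By (16), $b\le C$ for $s\le1$. By (11), there is $\bar s=\bar s(\zeta)\in(0,1/2]$ such that $Q_-\ge1/2$ on $(-\infty,1]$ whenever $s\le\bar s$. For such $s$, (14) bounds the denominator of (37) from below. Thus

$$|\dot b|\le Cb,\qquad|\dot Q_\pm(x)|\le C(1+x^+),\qquad\dot J_-/J_-=\dot J_+/J_+\le C .$$

On the negative axis, rewrite (11) as

$$Q_-(x)=J_-+b\int_{\mathbb R}e^{-s(x-y)^+}W_-(y)Q_-(y)\,dy .$$

Restricting the integral to $[0,1]$ gives $Q_-(x)\ge be^{-sx^+}/C$. Now differentiate in $s$ and discard the nonpositive contribution of the exponential. Since $(x-y)^+\ge x^+-|y|$, we get

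$$\dot Q_-(x)\le CQ_-(x)+Cbe^{-sx^+}\int e^{|y|/2}W_-(y)(1+y^+)\,dy\le CQ_-(x).$$

Hence $D\le C$ on $(0,2\phi)$.

On $(2\phi,2\pi)$ we have $1\le G_s\le C$ and $D\le C(1+x^+)$, and the last function is nondecreasing and integrable. Take $\omega\in[0,2\pi]$ and reduce the averaging interval modulo $2\pi$. The weight becomes $G_s$ times the nonincreasing factor $e^t\mathbf 1_{(0,\omega)}+\mathbf 1_{(\omega,2\pi)}$. By Chebyshev's integral inequality, the weighted average of $D$ over $(2\phi,2\pi)$ is at most $C$. Therefore

$$\partial_s\ln g_s\le C\qquad\text{for }s\le\bar s .\tag{38}$$

**Intermediate $s$.** Put $v=1/s-\dot\ell>0$. By Lemma 1(c), $se^{-\ell}|Q|^{-2}$ is nondecreasing in $s$ on the circle. Its logarithm is harmonic, so the same is true in the disc. Also, for $s'>s$, the increment of $\ln|Q|$ is the potential of the nonnegative density $s'\rho_{s'}-s\rho_s$. This density has mass $s'-s$, so the increment is at least $-(s'-s)\ln2$. These two facts give

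$$-\ln2\le D\le v/2\qquad\text{for }z\in[-1,1].$$

For $x>0$, integrating (13) gives

$$Q_\pm(x)=Q_\pm(-x)\Big[e^{-sx}+sJ_\pm\int_0^x\frac{e^{-s(x-y)}}{Q_\pm(-y)^2}\,dy\Big].$$

On the right, $Q$ is evaluated only on $[-1,1]$. All terms are positive, and the logarithmic derivative of $sJ_\pm$ is $v$. It follows that, everywhere,

$$D\le\tfrac32v+2\ln2 .\tag{39}$$

**The monotone family.** Let $M(s)$ be the bound (38) on $[0,\bar s]$, the bound (39) on $(\bar s,K(1+t))$, and the bound (36) beyond. Since $0\le\ell\le t$,

$$\int_0^\infty M\le C+\frac32\Big(\ln\frac{K(1+t)}{\bar s}+t\Big)+2K(1+t)\ln2+Ct\le Ct .$$

The family

$$H_s=\frac{g_s}{2\pi}\exp\Big(-\int_0^sM\Big)$$

is nonincreasing and starts at $h_0$. Since $G_s\ge e^{-t}G_0$, it satisfies the first bound in (23).

The second bound follows from the first when $t\le1+s$, so suppose that $t>1+s$. Then only (38) and (39) enter $\int_0^sM$. By (11), Gronwall's inequality and (16),

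$$\ell(0,t)-\ell(s,t)\le\ln J_+\le b\int W_+\le C(1+s).$$

Hence $\int_0^sM\le C(1+s)$. Finally, $Q\ge1$ on the positive axis, and $Q\ge2^{-s}$ on $[-1,0]$ by Lemma 1(a). This gives $g_s(2\phi)\ge2^{-s}g_0(2\phi)/C$ and completes the proof of Lemma 3. ∎
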